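# PACE: The Price of Weak Edges in Fixed-Confidence Online Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn the edge weights of a linear-Gaussian causal model on $p$ nodes, to accuracy $\epsilon$ and confidence $1-\delta$, from passive observations and single-node interventions. Xu and Zhang (2026) require a known lower bound $\beta\ge2\epsilon$ on the strength of every edge. We determine the cost of relaxing this requirement. Let $\delta\le1/p$ and $L=\log(1/\delta)$. For learners that must be correct without any strength assumption, the optimal worst-case expected sample size on models of strength $\beta$ is
$$\Theta\Big(\frac{p^{3/2}\sqrt L}{\epsilon^2}+\frac{pL}{\epsilon^2}\min\Big\{p,\,1+\frac{\epsilon^2}{\beta^2}\Big\}\Big).$$
One polynomial-time algorithm, PACE, attains this rate for all $\beta$ at once. If the learner may rely on $\beta$, the optimal rate as $\delta\downarrow0$ is instead $\Theta(pL\epsilon^{-2}\min\{p,1+\epsilon/\beta\})$. Edges far below the target accuracy can therefore multiply the sample size by $p$, and not knowing their strength can cost a factor $\sqrt p$.

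## 1 Introduction

An experimenter who estimates a causal model sequentially must decide when the estimate can be trusted. Xu and Zhang (2026) formalize this decision for linear-Gaussian structural equation models (SEMs). Their algorithm FOCUS starts without data and stops once the graph and all weights are certified. Its guarantee assumes that each nonzero weight is known to be at least twice the target accuracy.

Such an assumption is needed to certify the graph, because a tiny edge cannot be told from a missing one. For the weights it looks dispensable, since an edge much weaker than $\epsilon$ may simply be reported as zero. **Can the strength assumption be dropped, and how many samples does that cost?**

It can be dropped, at a price polynomial in the dimension. Suppose a hub $s$ has unit effect on $d$ children, and a node $y$ has correlation about $\epsilon/d$ with the noise of each child. If $y$ precedes the children, then $s$ has no direct effect on $y$. If $y$ follows them, the same passive distribution gives
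$$X_y\approx\frac\epsilon d\sum_i(X_i-X_s)+\text{noise},$$
and the direct effect of $s$ is $-\epsilon$. A weight that matters is thus decided by the orientation of many weights that individually do not. An intervention on $y$ yields information of order $\epsilon^2/d$ about this orientation, and a model can contain order $p$ such nodes $y$.

We call a learner *informed* if it may rely on a strength bound $\beta$, and *honest* if it must be correct without one. The table gives the optimal worst-case coefficient of $\log(1/\delta)$ as $\delta\downarrow0$, up to constants.

| Minimum edge strength | Informed | Honest |
|---|---|---|
| $\beta\ge\epsilon$ | $p/\epsilon^2$ | $p/\epsilon^2$ |
| $\epsilon/\sqrt p\le\beta\le\epsilon$ | $p/(\epsilon\beta)$ | $p/\beta^2$ |
| $\epsilon/p\le\beta\le\epsilon/\sqrt p$ | $p/(\epsilon\beta)$ | $p^2/\epsilon^2$ |
| $\beta\le\epsilon/p$ | $p^2/\epsilon^2$ | $p^2/\epsilon^2$ |

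**Contributions.** **1) Lower bounds.** We prove every entry of the table against fully adaptive learners. We also show that honesty costs $\Omega(p^{3/2}\sqrt{\log(1/\delta)}/\epsilon^2)$ samples on a fixed forest whose edges are all strong. **2) An optimal honest learner.** PACE (**P**ropose **A**nd **CE**rtify) matches the honest bound for every $\beta$ and every $\delta\le1/p$. It needs no optimization oracle, faithfulness, sparsity or condition-number bound. **3) A sharp separation inequality.** We bound the difference between two weight matrices by the information separating the two models. This yields the intermediate rate $p/(\epsilon\beta)$.

## 2 Related Work

**Learning from interventions.** Elahi et al. (2024) give a fixed-confidence method for discrete models with a known observational distribution. The closest work is Xu and Zhang (2026), whose sampling model we use. Their bounds depend on the instance and require $\epsilon\le\beta/2$. Their upper bound is asymptotic in $\delta$ and contains a factor $1/\kappa_B\ge(pA_{\max})^{2(p-1)}$.

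For prescribed experiments, Hyttinen et al. (2012) study identification of linear models. Hütter and Rigollet (2019) obtain near-minimax Frobenius rates without a strength assumption, for sparse and possibly cyclic models with unit noise and operator norm below one. The graph-recovery guarantees of Bello and Honorio (2018) and Zhang and Li (2026) assume a minimum signal strength. We know of no earlier result that determines how entrywise interventional sample complexity depends on that strength.

**Weak edges and honest inference.** Weak dependences obstruct uniform consistency from observational data (Robins et al., 2003). Eigenmann et al. (2017) learn strong edges in the presence of weak ones, and Strieder and Drton (2023) build confidence sets under structure uncertainty. Zhao (2026) analyzes honest intervals near distributions with exactly one weak or absent edge. Our lower bounds come from many weak edges acting together, and they persist when every node can be intervened on. Limits on adaptation for honest inference are known in sparse regression (Nickl and van de Geer, 2013; Cai and Guo, 2017).

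**Techniques.** We use the change of measure of Kaufmann et al. (2016), random-sign mixtures (Baraud, 2002; Ingster and Suslina, 2003), the tests of Le Cam (1973) and Birgé (1984), and median-of-means amplification. PACE combines source peeling (Chen et al., 2019) with residual invariance (Peters et al., 2016). Daskalakis et al. (2025) showed that out-going weights, rather than the condition number, govern the error of parent regressions. Reading a structural row from precision matrices and a single-node intervention is in the spirit of Squires et al. (2023).

## 3 Problem Formulation

**Notation.** $M_j$ is row $j$ of a matrix $M$, and $\|M\|_{\max}$ is its largest absolute entry. Coefficient vectors are rows, padded with zeros when needed. We put $L=\log(1/\delta)$ and $x/0=\infty$ for $x>0$.

### 3.1 Linear Gaussian Model with Arbitrary Edge Strength

A model $\theta=(D,A,\Sigma)$ is the SEM
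$$X=AX+\Sigma^{1/2}Z,\qquad Z\sim\mathcal N(0,I),\qquad\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2),$$
where $A_{jk}\ne0$ exactly when $k\to j$ is an edge of the DAG $D$. An action $a$ is either passive observation, written $a=0$, or an intervention $\operatorname{do}(X_j=u)$ with $u$ in a given interval $U_j$. It returns one sample from the resulting law $P_a^\theta$.

**Assumption 3.1 (Parameter classes).** Known constants $A_{\max}>0$, $0<\sigma_{\min}<\sigma_{\max}$ and $0<u_0\le C_{\max}$ are fixed. Each interval $U_j\subseteq[-C_{\max},C_{\max}]$ has an endpoint $u_j$ with $|u_j|\ge u_0$. For $\beta\ge0$, the class $\Theta_\beta$ consists of the models with
$$|A_{jk}|\in\{0\}\cup[\beta,A_{\max}],\qquad\sigma_j\in[\sigma_{\min},\sigma_{\max}].$$

For $\beta>0$ this is the class of Xu and Zhang, while $\Theta_0$ imposes no strength condition. After rescaling all variables by one factor, we may assume $\sigma_{\min}<1<\sigma_{\max}$. Put $w=\min\{1,A_{\max}/2\}$. The positive constants $c,C,p_0,\epsilon_0$ depend only on the five fixed constants, and $c,C$ may change between lines. Throughout,
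$$p\ge p_0,\qquad0<\epsilon\le\epsilon_0,\qquad0\le\beta\le w,\qquad0<\delta\le1/p.$$

Write $B=\Sigma^{-1/2}(I-A)$ and $T=B^{-1}$, and define $Z=BX$ under every action. Under $\operatorname{do}(X_k=u)$, the coordinates $Z_i$ with $i\ne k$ remain independent standard Gaussians. The coordinate $Z_k=(u-A_kX)/\sigma_k$ is Gaussian with mean $u/\sigma_k$.

The passive covariance is $V=TT^\top$, and we write $\|x\|_V=(xVx^\top)^{1/2}=\|xT\|_2$. Columns of $B$ have norm at most $C\sqrt p$, and $x=(xT)B$. Hence
$$(V^{-1})_{ll}\le Cp,\qquad\|x\|_\infty\le C\sqrt p\,\|x\|_V.\tag{1}$$

### 3.2 Informed and Honest Learners

A learner chooses actions adaptively, possibly at random. It stops at a stopping time $\tau$ and returns a matrix $\widehat A$.

**Definition 3.2 (Accuracy).** A learner is *accurate at $\theta$* if
$$\mathbb P_\theta\big(\tau<\infty,\ \|\widehat A-A\|_{\max}<\epsilon\big)\ge1-\delta.$$
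It is *$\beta$-informed* if it is accurate on all of $\Theta_\beta$, and *honest* if it is accurate on all of $\Theta_0$. Let $\mathsf N^{\rm inf}_\beta$ and $\mathsf N^{\rm hon}_\beta$ be the infimum of $\sup_{\theta\in\Theta_\beta}\mathbb E_\theta\tau$ over $\beta$-informed and honest learners, respectively.

If $\beta\ge2\epsilon$, thresholding an accurate estimate at $\epsilon$ recovers the graph. An honest learner is thus $(\epsilon,\delta)$-correct in the sense of Xu and Zhang for all such $\beta$ simultaneously.

### 3.3 Fundamental Limits

Define
$$R_{\rm inf}=\frac{pL}{\epsilon^2}\min\Big\{p,1+\frac\epsilon\beta\Big\},\qquad R_{\rm hon}=\frac{p^{3/2}\sqrt L}{\epsilon^2}+\frac{pL}{\epsilon^2}\min\Big\{p,1+\frac{\epsilon^2}{\beta^2}\Big\}.$$

**Theorem 3.3 (Lower bounds).** $\mathsf N^{\rm inf}_\beta\ge cR_{\rm inf}$ and $\mathsf N^{\rm hon}_\beta\ge cR_{\rm hon}$.

For $\beta\le\epsilon$, the terms linear in $L$ come from models with identical passive distributions. No amount of historical observational data removes them. The term $p^{3/2}\sqrt L/\epsilon^2$ already arises on a star with isolated nodes, where the learner must exclude hidden weak edges of unknown signs.

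**Our goal.** We seek a single efficient honest learner whose cost is $O(R_{\rm hon})$ for every $\beta$.

## 4 PACE: Proposing and Certifying a Causal Model

PACE works in stages with a doubling per-node budget $m$. Each stage proposes a graph under the guess that all edges are strong enough to be seen at that budget. It then checks the proposal with tests that remain valid when the guess is false. Put
$$\omega=\sqrt{L/m},\qquad b=K_1\omega,\qquad\Delta=\sqrt{pL}+L.$$
The constants $K_2,K_1,K_0$ are chosen sufficiently large, in that order.

### 4.1 Reading Coefficients from Interventions

**Lemma 4.1 (Last-node identity).** If $k$ is the last node of the support of $x$ in a topological order of $D$, then $(xT)_k=x_k\sigma_k$.

Indeed, $T_{kk}=\sigma_k$, and $T_{lk}=0$ whenever $l$ precedes $k$.

The quantity $(xT)_k$ determines the mean of $xX$ under an intervention on $k$. Estimating this mean directly can be very costly, because variances may be exponential in $p$. We use ratios instead. *Probing* node $k$ means drawing $2\lceil20L\rceil+1$ batches of $\lceil m/L\rceil$ samples under $\operatorname{do}(X_k=u_k)$ and recording each batch mean $\bar X$. This costs at most $Cm$ samples.

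**Lemma 4.2 (Self-normalized batches).** Fix two row vectors and probe node $k$. With probability at least $1-e^{-10L}$, more than half of the batches satisfy $\zeta:=B_k\bar X\ne0$ and, for both vectors $x$,
$$\big|x\bar X/\zeta-(xT)_k\big|\le C\omega\|x\|_V.$$

The unobserved factor $\zeta$ cancels in the ratio of the two statistics.

### 4.2 Proposing a Graph

Draw $pm$ passive samples and $m$ samples under each $\operatorname{do}(X_k=u_k)$. Let $\widehat\alpha_{j,S}$ be the least-squares coefficients of $X_j$ on $X_S$ in the passive sample.

Given $S$, call $j\notin S$ *ready* if the following holds for every $k\notin S\cup\{j\}$. In the sample that intervenes on $k$, the residual $X_j-\widehat\alpha_{j,S}X$ has empirical mean at most $bu_0$ in absolute value and empirical second moment at most $4\sigma_{\max}^2$.

Starting from $S=\varnothing$, repeatedly append the ready node of least index. Regress each node on its predecessors and keep the coefficients of magnitude at least $b$. This defines a DAG $G$. Refit each node on its parents in $G$ to obtain $\widetilde A$. Abandon the stage if no node is ready at some step, or if a refitted coefficient has magnitude below $b$.

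### 4.3 Certifying the Proposal

Draw $n=pm$ fresh passive samples, with second-moment matrix $\widehat V$, and probe every node. Put $Q=I-\widetilde A$. Let $P_j$ and $N_j$ be the parents and the non-descendants of $j$ in $G$, with $j\notin N_j$. Let $\mathrm{RSS}_j(S)$ be the residual sum of squares of $X_j$ on $X_S$ in the fresh passive sample. The proposal is accepted if it passes three tests.

- **(T1) Scale.** For every $j$, $\;Q_j\widehat VQ_j^\top\le4\sigma_{\max}^2$.
- **(T2) Orientation.** For every edge $k\to j$ of $G$, more than half of the batches probing $k$ satisfy
$$|Q_j\bar X|\le\frac{b\,\sigma_{\min}}{10\,\sigma_{\max}}\,|Q_k\bar X|.$$
- **(T3) Omitted edges.** For every $j$,
$$F_j:=\frac{\mathrm{RSS}_j(P_j)-\mathrm{RSS}_j(N_j)}{\mathrm{RSS}_j(N_j)/(n-|N_j|)}\le|N_j|-|P_j|+K_2\Delta.$$

These tests cannot certify that $G=D$. The first two certify that a true topological order is also an order of $G$. The true predecessors of $j$ then lie between $P_j$ and $N_j$, and (T3) bounds the combined influence of all omitted edges.

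### 4.4 Stopping Rule and the Complete Algorithm

**Algorithm 1 (PACE).**

1. Set $m_0=\lceil K_0\Delta/\epsilon^2\rceil$ and $m_*=\lceil K_0pL/\epsilon^2\rceil$.
2. For $m=m_0,2m_0,4m_0,\dots$ with $m<m_*$, propose a graph and try to certify it. On acceptance, regress each $X_j$ on $X_{P_j}$ in the fresh passive sample and **return** the coefficients.
3. If no stage accepts, set $m=m_*$. Compute $\widehat V$ from $pm$ new passive samples and probe every node.
4. **Return** $\widehat A_{jj}=0$ and, for $k\ne j$,
$$\widehat A_{jk}=-\operatorname{median}\frac{(\widehat V^{-1}\bar X)_k}{(\widehat V^{-1}\bar X)_j},$$
where the median is over the batches probing $j$.

## 5 Theoretical Guarantees

**Theorem 5.1 (Honesty).** PACE is accurate at every $\theta\in\Theta_0$. It uses a number of arithmetic operations polynomial in $p$, $1/\epsilon$ and $L$.

**Theorem 5.2 (Expected stopping time).** PACE always satisfies $\tau\le Cp^2L/\epsilon^2$. For every $\beta$ and every $\theta\in\Theta_\beta$, it satisfies $\mathbb E_\theta\tau\le CR_{\rm hon}$. Consequently,
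$$cR_{\rm hon}\le\mathsf N^{\rm hon}_\beta\le CR_{\rm hon}.$$

PACE intervenes equally often on all nodes. Choosing targets adaptively therefore improves this worst-case rate by at most a constant factor.

An informed learner can do better. A *sweep* consists of $p$ passive samples and one sample under each $\operatorname{do}(X_j=u_j)$. Write $\mathsf S_\theta$ for its law.

**Lemma 5.3 (Separation).** Let $\theta,\theta'\in\Theta_\beta$ and $\eta^2=\operatorname{KL}(\mathsf S_\theta\|\mathsf S_{\theta'})+\operatorname{KL}(\mathsf S_{\theta'}\|\mathsf S_\theta)$. If $\eta^2\le1/32$, then
$$\|A-A'\|_{\max}\le C\eta\,\big(1+\min\{\sqrt p,\ \eta/\beta\}\big).$$
For $\beta=0$ the minimum is read as $\sqrt p$.

Each node at which the two graphs conflict in order contributes at least $c\beta^2$ to $\eta^2$. The proof shows that only those nodes can amplify the error.

**Theorem 5.4 (Informed upper bound).** A learner that performs a fixed number of sweeps achieves
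$$\mathsf N^{\rm inf}_\beta\le\frac{Cp}{\epsilon^2}\min\Big\{p,1+\frac\epsilon\beta\Big\}\big(L+p^3+p^2\log(1/\epsilon)\big).$$
Hence $\mathsf N^{\rm inf}_\beta=\Theta(R_{\rm inf})$ whenever $L\ge p^3+p^2\log(1/\epsilon)$.

**Remark 5.5 (Comparison of the two rates).** At $\beta=\epsilon/\sqrt p$ and high confidence, an informed learner needs $\Theta(p^{3/2}L/\epsilon^2)$ samples. An honest learner needs $\Theta(p^2L/\epsilon^2)$ on the same class. No honest learner can therefore attain the informed rates.

**Remark 5.6 (Weights before structure).** For $0<\beta\le\epsilon$, recovering the graph on $\Theta_\beta$ takes $\Omega(pL/\beta^2)$ samples. This follows from the informed construction of Appendix A.3 at accuracy $\beta$, whose alternatives have different graphs. At high confidence and for $\beta\ll\epsilon$, an informed learner thus certifies the weights with far fewer samples than the graph requires. This reverses the order seen in the experiments of Xu and Zhang, where $\beta\ge2\epsilon$.

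## 6 Conclusion

We determined the worst-case cost of fixed-confidence weight recovery without a minimum edge strength. At constant accuracy and $\delta=1/p$, up to logarithms, the cost is $p^{3/2}$ when the edges are strong but not known to be, and $p^2$ when they may be weak. PACE attains both rates and all those in between.

Our rates are worst-case over $\Theta_\beta$ and do not give instance-wise constants. For informed learners with $\epsilon/p\ll\beta\ll\epsilon$, the matching upper bound holds only at high confidence and uses exhaustive search. Their complexity at moderate confidence remains open.

## Appendix A. Proof of Theorem 3.3

Nodes not mentioned in a construction are isolated and have unit variance. We may assume $\mathbb E_\theta\tau<\infty$ at each base model $\theta$.

### A.1 Two comparison tools

For $\mathbb E_\theta\tau<\infty$ and an event $\mathcal E$ determined at time $\tau$, the change-of-measure inequality reads
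$$\mathbb E_\theta\sum_{t\le\tau}\operatorname{KL}(P^\theta_{a_t}\|P^\lambda_{a_t})\ge\operatorname{kl}\big(\mathbb P_\theta(\mathcal E),\mathbb P_\lambda(\mathcal E)\big),$$
where $\operatorname{kl}$ is binary relative entropy. See Kaufmann et al. (2016, Lemma 1), and Xu and Zhang (2026, Lemma B.1) for continuous actions. Suppose a learner is accurate at $\theta$ and at $\lambda$, and some weight differs between them by at least $2\epsilon$. The two success events are then disjoint, so
$$\mathbb E_\theta\sum_{t\le\tau}\operatorname{KL}(P^\theta_{a_t}\|P^\lambda_{a_t})\ge\operatorname{kl}(1-\delta,\delta)\ge L/2.\tag{2}$$

**Lemma A.1 (Reordering).** Let $\theta,\lambda\in\Theta_0$ have the same passive law, with $\operatorname{Var}X_j\le3$. Let $Z_j$ and $Z_j'$ be their standardized residuals at node $j$, and let $\rho_j$ be the passive $L^2$ distance between these residuals. If $\rho_j\le c$, then every intervention $a$ on $j$ satisfies
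$$\operatorname{KL}(P_a^\theta\|P_a^\lambda)\le\chi^2(P_a^\theta\|P_a^\lambda)\le C\rho_j^2.$$

*Proof.* The density under $\operatorname{do}(X_j=u)$ is the common passive density at $x_j=u$, divided by the conditional density of node $j$ given its parents. Hence $dP_a^\theta/dP_a^\lambda$ is proportional to $e^R$, where $R=(Z_j^2-Z_j'^2)/2$. Take expectations under $P_a^\theta$. Normalization shows that the constant of proportionality is $\mathbb Ee^{-R}$, so
$$1+\chi^2(P_a^\theta\|P_a^\lambda)=\mathbb Ee^{R}\;\mathbb Ee^{-R}\le(\mathbb E\cosh R)^2.$$

We have $\mathbb EZ_j^2\le(C_{\max}^2+3)/\sigma_{\min}^2$, and the other coordinates of $Z$ are independent and standard. Thus $\mathbb EZZ^\top\preceq CI$. It follows that $2R=(Z_j-Z_j')(Z_j+Z_j')$ is a product of Gaussians with second moments at most $C\rho_j^2$ and $C$. Cauchy–Schwarz and Gaussian moment bounds give $\mathbb ER^{2r}\le(C\rho_j)^{2r}(2r)!$ for $r\ge1$. Summing the series yields $\mathbb E\cosh R\le1+C\rho_j^2$. ∎

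In our applications one of the two unstandardized residuals has variance one. Then $\rho_j$ is at most twice the $L^2$ distance between the unstandardized residuals. If the two equations for $j$ agree, then $\rho_j=0$.

### A.2 A bound with strong edges

A *block* of size $d$ is the SEM
$$X_i=-w\sum_{l<i}X_l+W_i,\qquad1\le i\le d,$$
with independent standard noises $W_i$. The partial sums $S_i=\sum_{l\le i}X_l$ obey $S_i=(1-w)S_{i-1}+W_i$. Hence $\operatorname{Var}S_i\le1/w$ and $\operatorname{Var}X_i\le2$. We regard $W_i=X_i+wS_{i-1}$ as a linear form in $X$. The coefficient of $X_l$ in $\sum_i\gamma_iW_i$ is then
$$\gamma_l+w\sum_{i>l}\gamma_i.\tag{3}$$

Let $\theta$ be a block of size $p$, and put $\kappa=2\epsilon/(w(p-1))$. Obtain $\lambda$ by subtracting $\kappa\sum_{i<p}W_i$ from the right side of the last equation. By (3), all edge weights have magnitude in $[w,2w]$, and $A_{p1}$ changes by at least $2\epsilon$.

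An action that targets $p$ has divergence zero. Any other action has divergence $\frac12\kappa^2\,\mathbb E(\sum_{i<p}W_i)^2\le C\kappa^2p$, because it alters at most one $W_i$ and that $W_i$ keeps a bounded second moment. By (2),
$$\mathsf N_\beta^{\rm hon}\ge\mathsf N_\beta^{\rm inf}\ge cpL/\epsilon^2.\tag{4}$$

### A.3 Reversing many weak edges

Assume $\beta\le\epsilon$. Fix an integer $1\le d\le p/3$ and a number $\nu\in[\beta/w,2\epsilon/w]$, and put $\kappa=2\epsilon/(wd)$.

**The base model.** Take $\lfloor p/(3d)\rfloor$ disjoint blocks of size $d$. Attach to each block $d$ pairs $(z,y)$ of new nodes with fresh standard noises:
$$X_z=-wS_d+W_z,\qquad X_y=\kappa\sum_{i\le d}W_i+\nu W_z+W_y.$$
Call this model $\theta$. It has at least $p/6$ nodes of type $y$.

For a fixed pair, index $z$ as $d+1$ and put $\gamma=(\kappa,\dots,\kappa,\nu)$. Then $\|\gamma\|_1\le4\epsilon/w$. By (3), the weights from $1,\dots,d+1$ into $y$ lie in $[w\nu,\|\gamma\|_1]$, and $A_{y1}\ge wd\kappa=2\epsilon$. Hence $\theta\in\Theta_\beta$.

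**The alternatives.** We move $y$ to the front without changing the passive law. Set
$$Y_i=X_y-\sum_{l<i}\gamma_lW_l,\qquad r_i=\operatorname{Var}Y_i=1+\sum_{l\ge i}\gamma_l^2.$$
The variables $X_y,X_1,\dots,X_{i-1}$ span the same space as the orthogonal variables $W_1,\dots,W_{i-1},Y_i$. Successive regression in the order $y,1,\dots,d+1$ therefore has residuals
$$W_y'=X_y,\qquad W_i'=W_i-(\gamma_i/r_i)Y_i.$$
Let $\lambda_y$ use these regressions and keep all other equations. It has the same passive law as $\theta$.

The new noise variances are within $\|\gamma\|_2^2$ of one. The weight of $y\to i$ is $\gamma_i/r_i\in[\gamma_i/2,\gamma_i]$. By (3), the weights among $1,\dots,d+1$ have magnitude in $[w,w+\|\gamma\|_1^2]$. Thus $\lambda_y\in\Theta_0$, and $\lambda_y\in\Theta_\beta$ if $\min\{\kappa,\nu\}\ge2\beta$. Node $y$ has no parents in $\lambda_y$, so the entry $(y,1)$ has changed by at least $2\epsilon$.

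**Counting information.** In Lemma A.1 we have $\rho_y\le2\|\gamma\|_2$ and $\rho_i\le2\gamma_i$ for $i\le d+1$. All other $\rho_j$ vanish. An intervention on a block node therefore separates $\theta$ from at most $d$ alternatives, by at most $C\kappa^2$ each. An intervention on a node $y$ or $z$ separates it from at most one. For every action $a$,
$$\sum_y\operatorname{KL}(P_a^\theta\|P_a^{\lambda_y})\le C(d\kappa^2+\nu^2).$$
Summing (2) over $y$ shows that a learner accurate at $\theta$ and at every $\lambda_y$ satisfies
$$\mathbb E_\theta\tau\ge\frac{c\,pL}{\epsilon^2/d+\nu^2}.$$

For honest learners take $d=\lfloor p/3\rfloor$ and $\nu=\beta/w$. For informed learners take $d=\lfloor\min\{p/3,\epsilon/\beta\}\rfloor$ and $\nu=\kappa\ge2\beta/w$. We obtain
$$\mathsf N_\beta^{\rm hon}\ge\frac{cpL}{\epsilon^2}\min\Big\{p,\frac{\epsilon^2}{\beta^2}\Big\},\qquad\mathsf N_\beta^{\rm inf}\ge\frac{cpL}{\epsilon^2}\min\Big\{p,\frac\epsilon\beta\Big\}.\tag{5}$$

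### A.4 Hiding weak edges near a star

Let $d=\lfloor(p-1)/2\rfloor$ and $\kappa=16\epsilon/(wd)$, and assume $L\le d/8$. The model $\theta\in\Theta_w$ has unit noise variances, a hub $s$, children $X_i=wX_s+W_i$ for $i\le d$, and at least $d$ isolated nodes. In this subsection $W_i$ denotes the linear form $X_i-wX_s$.

Fix an honest learner and put $n=\lceil8\,\mathbb E_\theta\tau\rceil$. Some isolated node $y$ is targeted at most $n/(8d)$ times in expectation. Truncate the learner after $n$ rounds, or just before its number of interventions on $y$ would exceed $n/d$. Let $\mathcal E$ be the event that the truncated learner returns an estimate that is $\epsilon$-accurate for $\theta$. Markov's inequality gives
$$\mathbb P_\theta(\mathcal E)\ge1-\delta-\tfrac14\ge\tfrac12.$$
We change the model in two steps. All laws below refer to the truncated history.

**Step 1: adding edges with random signs.** For $v\in\{\pm1\}^d$, let $\mu_v$ add to $\theta$ the edges $y\to i$ with weights $\kappa v_i$. Let $\bar{\mathbb P}_\mu$ be the uniform mixture of the laws $\mathbb P_{\mu_v}$.

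Let $\xi_{ti}=X_{t,y}$ if round $t$ is played and does not target $i$, and $\xi_{ti}=0$ otherwise. Put $g_i=\sum_{t\le n}\xi_{ti}W_{t,i}$. Then
$$\frac{d\bar{\mathbb P}_\mu}{d\mathbb P_\theta}=\prod_{i\le d}\cosh(\kappa g_i)\exp\Big(-\frac{\kappa^2}2\sum_t\xi_{ti}^2\Big).$$

Under $\theta$, when $i$ is not targeted, $W_{t,i}$ is standard Gaussian and independent of the past and of $X_{t,y}$. So $g_i$ is a sum of $n$ martingale differences with bounded fourth moments. Hence $\mathbb Eg_i^2=\mathbb E\sum_t\xi_{ti}^2$, and Burkholder's inequality gives $\mathbb Eg_i^4\le Cn^2$. Since $\log\cosh x\ge x^2/2-x^4/12$,
$$\operatorname{KL}(\mathbb P_\theta\|\bar{\mathbb P}_\mu)\le Cd\kappa^4n^2.$$
Data processing and $\operatorname{kl}(x,x')\ge x\log(1/x')-\log2$ now give
$$\log\big(1/\bar{\mathbb P}_\mu(\mathcal E)\big)\le Cd\kappa^4n^2+2\log2.\tag{6}$$

**Step 2: reversing the positive edges.** Relabel the children with $v_i=1$ as $1,\dots,h$. In the passive law of $\mu_v$,
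$$\widehat Y_i:=\mathbb E[X_y\mid X_s,W_1,\dots,W_i]=\frac\kappa{1+i\kappa^2}\sum_{l\le i}W_l,\qquad0\le i\le h.$$
Let $\lambda_v$ represent this law in the order $s,1,\dots,h,y$, with all remaining equations unchanged. The residuals $W_i-\kappa X_y$ for $i\le h$ become $W_i-\kappa\widehat Y_{i-1}$, and the residual $X_y$ becomes $X_y-\widehat Y_h$. All weights and noise variances change by $O(\epsilon)$, so $\lambda_v\in\Theta_0$. Moreover $\rho_i\le2\kappa$ and $\rho_y\le2\kappa\sqrt d$.

The weight of $s\to y$ in $\lambda_v$ is $-wh\kappa/(1+h\kappa^2)$. Its magnitude is at least $2\epsilon$ when $h\ge d/4$, whereas this weight is zero in $\theta$. Honesty and Hoeffding's inequality for $h$ give
$$2^{-d}\sum_v\mathbb P_{\lambda_v}(\mathcal E)\le\delta+e^{-d/8}\le2\delta.$$

Write $\chi_a^2=\chi^2(P_a^{\mu_v}\|P_a^{\lambda_v})$. By Lemma A.1 and the truncation, $\sum_t\chi^2_{a_t}\le Cn\kappa^2$ on every path. Under $\lambda_v$, the squared likelihood ratio divided by $\prod_t(1+\chi^2_{a_t})$ is a mean-one martingale. Cauchy–Schwarz therefore gives $\mathbb P_{\mu_v}(\mathcal E)^2\le e^{Cn\kappa^2}\,\mathbb P_{\lambda_v}(\mathcal E)$. Averaging over $v$ and using Jensen's inequality,
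$$\bar{\mathbb P}_\mu(\mathcal E)^2\le2\delta\,e^{Cn\kappa^2}.\tag{7}$$

Put $x=n\kappa^2$. Equations (6) and (7) imply $L-5\log2\le C(x+dx^2)$. Since $L\ge\log p_0$ is large, $x\ge c\sqrt{L/d}$. Thus
$$\mathbb E_\theta\tau\ge cp^{3/2}\sqrt L/\epsilon^2.\tag{8}$$

### A.5 Completion of the proof

The terms linear in $L$ follow from (4) if $\beta>\epsilon$, and from (5) otherwise. The first term of $R_{\rm hon}$ follows from (8) if $L\le\lfloor(p-1)/2\rfloor/8$, and from (4) otherwise. The larger of two lower bounds is at least half their sum. ∎

## Appendix B. Proof of Lemma 4.2

For one batch, let $\bar Z=B\bar X$, so that $\zeta=\bar Z_k$. Then
$$x\bar X=(xT)_k\,\zeta+\sum_{i\ne k}(xT)_i\bar Z_i.$$
The sum is a centered Gaussian with standard deviation at most $\omega\|x\|_V$. Its magnitude exceeds $3\omega\|x\|_V$ with probability below $0.003$.

The variable $\zeta$ is Gaussian, possibly constant, with mean $\mu=u_k/\sigma_k$. Whatever its variance, a Gaussian density is at most $1/(r\sqrt{2\pi e})$ at distance $r$ from its mean. Hence
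$$\mathbb P\big(|\zeta|\le|\mu|/10\big)\le\frac{0.2}{0.9\sqrt{2\pi e}}<0.06.$$
By a union bound, each batch satisfies the claim with $C=30\sigma_{\max}/u_0$ with probability at least $0.9$. There are at least $40L$ independent batches. Hoeffding's inequality bounds the failure probability by $e^{-0.32\cdot40L}\le e^{-10L}$. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 Sampling bounds

Call an event *negligible* if its conditional probability, given the data collected before the relevant sample, is at most $Ce^{-10L}$. There are at most $p$ stages. Appendices C and D discard $O(p^3)$ negligible events per stage and $O(p^2)$ in the last step. Their total probability is at most $Cp^4\delta^{10}\le\delta$. Note also that $\omega\le\epsilon/\sqrt{K_0}$ is as small as we wish.

Consider $n=pm$ passive samples. The Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) says that, outside a negligible event,
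$$\|B\widehat VB^\top-I\|_{\rm op}\le C\sqrt{(p+L)/n}\le C\omega.\tag{9}$$
In particular $V/2\preceq\widehat V\preceq2V$.

Fix $j\notin S$. Let $\alpha_{j,S}$ and $v_j(S)$ be the population coefficients and residual variance of $X_j$ on $X_S$. Given the regressors,
$$\widehat\alpha_{j,S}-\alpha_{j,S}\sim\mathcal N\big(0,\ v_j(S)(\widehat V_{SS})^{-1}/n\big).$$
By (1), $((V_{SS})^{-1})_{ll}\le(V^{-1})_{ll}\le Cp$. Outside a negligible event, Gaussian and chi-square tail bounds therefore give
$$\|\widehat\alpha_{j,S}-\alpha_{j,S}\|_\infty+\|\widehat\alpha_{j,S}-\alpha_{j,S}\|_V\le C\omega\sqrt{v_j(S)}.\tag{10}$$

**Lemma C.1 (The omitted-edge test).** Outside a negligible event, the following hold.

1. If $v_j(P_j)=v_j(N_j)$, then node $j$ passes (T3).
2. If node $j$ passes (T3), then $v_j(P_j)-v_j(N_j)\le Cv_j(N_j)\Delta/n$.

*Proof.* Put $q=|N_j|-|P_j|$. The case $q=0$ is trivial. Given the regressors $X_{N_j}$, we have $F_j=U/U'$ with $(n-|N_j|)U'\sim\chi^2_{n-|N_j|}$ and $U\sim\chi_q^2(\Lambda)$. By (9), the noncentrality satisfies
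$$\Lambda=\frac n{v_j(N_j)}\min_{\operatorname{supp}x\subseteq P_j}\|\alpha_{j,N_j}-x\|_{\widehat V}^2\ \ge\ \frac n2\cdot\frac{v_j(P_j)-v_j(N_j)}{v_j(N_j)}.$$
It vanishes if $v_j(P_j)=v_j(N_j)$.

Birgé (2001, Lemma 8.1) shows that, with probability at least $1-2e^{-t}$,
$$-2\sqrt{(q+2\Lambda)t}\le U-q-\Lambda\le2\sqrt{(q+2\Lambda)t}+2t.$$
Take $t=10L$. The central case gives $|U'-1|\le C\sqrt{L/n}\le1/2$, and we have $q\sqrt{L/n}\le\Delta$. If $\Lambda=0$, it follows that $F_j\le q+K_2\Delta$ for a numerical constant $K_2$.

Conversely, passing implies $U\le q+C\Delta$. Then $\Lambda\le C\Delta+C\sqrt{\Lambda L}$, so $\Lambda\le C\Delta$. ∎

### C.2 Accepted proposals are accurate

Condition on an arbitrary proposal. We use only that $G$ is acyclic and that its edges have weights of magnitude at least $b$ in $\widetilde A$. Suppose all tests pass. By (T1) and (9), $\|Q_j\|_V\le3\sigma_{\max}$ for every $j$.

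Fix a topological order $\pi$ of the true graph. Suppose some node $j$ has a $G$-parent that follows it in $\pi$, and let $k$ be the last such parent. Lemma 4.1 gives $|(Q_jT)_k|\ge b\sigma_{\min}$. For large $K_1$, Lemma 4.2 then shows that more than half of the batches probing $k$ satisfy
$$|Q_j\bar X|\ge\tfrac12b\sigma_{\min}|\zeta|>0,\qquad|Q_k\bar X|\le4\sigma_{\max}|\zeta|.$$
This contradicts (T2). Hence $\pi$ is a topological order of $G$.

Let $S$ be the set of predecessors of $j$ in $\pi$. Then $P_j\subseteq S\subseteq N_j$, so $v_j(N_j)\le v_j(S)=\sigma_j^2$. Since $Z_j$ is independent of $X_S$, Lemma C.1 gives
$$\|A_j-\alpha_{j,P_j}\|_V^2=v_j(P_j)-\sigma_j^2\le v_j(P_j)-v_j(N_j)\le\frac{C\Delta}{pm}.$$
By (1), $\|A_j-\alpha_{j,P_j}\|_\infty\le C\sqrt{\Delta/m}$. Also $v_j(P_j)\le\|Q_j\|_V^2\le C$, so (10) adds at most $C\omega$. The returned row has error at most $C\epsilon/\sqrt{K_0}<\epsilon$.

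### C.3 The last step is accurate

Put $H=\widehat V^{-1}T=B^\top(B\widehat VB^\top)^{-1}$. By (9) and the bound on the columns of $B$,
$$\|H_l\|_2\le C\sqrt p,\qquad|H_{lj}-B_{jl}|\le C\sqrt p\,\omega.$$
Here $\sqrt p\,\omega\le\epsilon/\sqrt{K_0}$, since $m=m_*$. Condition on $\widehat V$ and apply Lemma 4.2 to rows $j$ and $k$ of $\widehat V^{-1}$. More than half of the batches probing $j$ satisfy
$$\frac{(\widehat V^{-1}\bar X)_j}\zeta=\frac1{\sigma_j}+O\Big(\frac\epsilon{\sqrt{K_0}}\Big),\qquad\frac{(\widehat V^{-1}\bar X)_k}\zeta=-\frac{A_{jk}}{\sigma_j}+O\Big(\frac\epsilon{\sqrt{K_0}}\Big).$$
For large $K_0$, the ratio in each such batch is within $\epsilon/2$ of $-A_{jk}$, and so is the median.

Finally, PACE performs polynomially many regressions, matrix inversions and comparisons on $O(p^2L/\epsilon^2)$ samples. ∎

## Appendix D. Proof of Theorem 5.2

We first show that a stage with $2b\le\beta$ accepts, outside negligible events.

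### D.1 The proposal is correct

Let $\pi$ be the deterministic order obtained by repeatedly appending the least node whose true parents have all been listed. Consider a prefix $S$ of $\pi$ and distinct nodes $j,k\notin S$. There are at most $p^3$ such triples. Condition on the passive sample. The tested residual is the Gaussian variable
$$\sigma_jZ_j+(A_j-\widehat\alpha_{j,S})X.$$

Suppose all parents of $j$ lie in $S$. Intervening on $k$ leaves the law of $(Z_j,X_S)$ unchanged. By (10), the residual is centered with variance at most $2\sigma_{\max}^2$. Its empirical mean is at most $C\omega\le bu_0$ in magnitude, and its empirical second moment is at most $4\sigma_{\max}^2$. So $j$ is ready.

Otherwise, let $k\notin S$ be the last parent of $j$ in $\pi$. Lemma 4.1, applied to $A_j-\widehat\alpha_{j,S}$, shows that the residual has mean $A_{jk}u_k$ under the intervention on $k$. This mean has magnitude at least $2bu_0$. If the variance is at most $8\sigma_{\max}^2$, the empirical mean exceeds $bu_0$ in magnitude. If it is larger, the empirical variance exceeds $4\sigma_{\max}^2$, and so does the empirical second moment. In both cases $j$ is not ready.

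By induction the procedure constructs $\pi$. Apply (10) to the predecessor sets of $\pi$ and to the true parent sets. All coefficient errors are at most $C\omega\le b/2$. Therefore $G=D$, the stage is not abandoned, and
$$\|\widetilde A_j-A_j\|_V\le C\omega\quad\text{for all }j,\tag{11}$$
where $C$ does not depend on $K_1$.

### D.2 The proposal is accepted

By (11), each row of $QT$ is within $C\omega$ in Euclidean norm of the same row of $\Sigma^{1/2}$. Together with (9), this gives (T1).

For an edge $k\to j$, Lemma 4.2 gives $|Q_j\bar X|\le C\omega|\zeta|$ and $|Q_k\bar X|\ge\sigma_{\min}|\zeta|/2$ in more than half of the batches. Hence (T2) holds for large $K_1$.

The local Markov property gives $v_j(P_j)=v_j(N_j)$, so (T3) holds by Lemma C.1.

### D.3 Completion of the proof

A stage costs at most $Cpm$ samples and the budgets double. Hence $\tau\le Cpm_*\le Cp^2L/\epsilon^2$ always.

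Let $m_1$ be the first number $2^rm_0$ for which $2b\le\beta$, with $m_1=\infty$ if $\beta=0$. Then $m_1\le m_0+8K_1^2L/\beta^2$. If $m_1<m_*$, PACE stops by that stage with probability at least $1-\delta$. Since $\delta m_*\le m_*/p\le Cm_0$, in either case
$$\mathbb E_\theta\tau\le Cp\min\{m_*,\ m_0+L/\beta^2\}\le CR_{\rm hon}.$$
Theorems 3.3 and 5.1 then give the two-sided bound on $\mathsf N_\beta^{\rm hon}$. ∎

## Appendix E. Proof of Lemma 5.3

Put $M=B'T$, so that $Z'=B'X=MZ$, and let $E=MM^\top-I$.

**Information bounds.** Under the intervention on $k$, the vector $(Z'_i)_{i\ne k}$ is standard Gaussian in model $\theta'$. In model $\theta$ it is Gaussian with mean $(M_{ik}u_k/\sigma_k)_{i\ne k}$. The divergence is at least half the squared norm of this mean. Summing over $k$ and then exchanging the models gives
$$\sum_{i\ne k}M_{ik}^2+\sum_{i\ne k}(M^{-1})_{ik}^2\le C\eta^2,\tag{12}$$
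where the sums run over all off-diagonal entries.

Let $t_1,\dots,t_p$ be the eigenvalues of $E$. Then
$$\operatorname{KL}(P_0^\theta\|P_0^{\theta'})=\tfrac12\sum_i\big(t_i-\log(1+t_i)\big)\le\eta^2/p.$$
Since $t-\log(1+t)\ge\min\{t^2,1\}/4$ and $\eta^2\le1/32$,
$$\|E\|_F^2\le8\eta^2/p\le1/4.\tag{13}$$

**Few nodes are in conflict.** Fix topological orders $\pi$ of $D$ and $\pi'$ of $D'$. Let $\mathcal J$ be the set of nodes $i$ that have a $D'$-parent after $i$ in $\pi$, or a $D$-parent after $i$ in $\pi'$. Apply Lemma 4.1 to $B_i'$ in model $\theta$, or to $B_i$ in model $\theta'$. For each $i\in\mathcal J$, row $i$ of $M$ or of $M^{-1}$ then has an off-diagonal entry of magnitude at least $\beta\sigma_{\min}/\sigma_{\max}$. By (12),
$$|\mathcal J|\le\min\{p,\ C\eta^2/\beta^2\}.$$

**Passive data control the other nodes.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote covariance and standard deviation under $P_0^\theta$. For $i\notin\mathcal J$, write
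$$Z_i'=(\sigma_i/\sigma_i')Z_i+Y_i,\qquad Y_i=(A_i-A_i')X/\sigma_i'.$$
The variables in $Y_i$ precede $i$ in both orders. So $Y_i$ is uncorrelated with $Z_i$ under $P_0^\theta$, and with $Z_i'$ under $P_0^{\theta'}$.

Write $Y_i=xZ'$. The second fact says $x_i=0$. The first fact, with (13), gives
$$\|Y_i\|^2=\langle Z_i',Y_i\rangle=E_ix^\top\le\|E_i\|_2\|x\|_2\le\sqrt2\,\|E_i\|_2\|Y_i\|.$$
Thus $\|Y_i\|\le\sqrt2\|E_i\|_2$. For every $j\ne i$,
$$(\sigma_i/\sigma_i')M_{ji}=\langle Z_j',Z_i'-Y_i\rangle=E_{ji}-\langle Z_j',Y_i\rangle.$$
Since $\|Z_j'\|^2\le3/2$, we obtain $|M_{ji}|\le C\|E_i\|_2$.

**Summing over a row.** Apply Cauchy–Schwarz separately outside and inside $\mathcal J$. By (12) and (13), for every $j$,
$$\sum_{i\ne j}|M_{ji}|\le C\sqrt p\,\|E\|_F+C\eta\sqrt{|\mathcal J|}\le C\eta\big(1+\min\{\sqrt p,\eta/\beta\}\big).$$
Finally, $B'=MB$, and $B_{jk}+A_{jk}B_{jj}=0$ for $k\ne j$. Therefore
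$$\frac{A_{jk}-A_{jk}'}{\sigma_j'}=B_{jk}'+A_{jk}B_{jj}'=\sum_{i\ne j}M_{ji}\,(B_{ik}+A_{jk}B_{ij}).$$
The factors in parentheses are bounded by a constant, which proves the lemma. ∎

## Appendix F. Proof of Theorem 5.4

Let $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance.

**From divergence to Hellinger distance.** After the fixed coordinates are removed, an invertible affine map sends two sweep laws to $\mathcal N(0,I)$ and $\mathcal N(\mu,\operatorname{diag}(r_i))$. In these coordinates,
$$-\log(1-\mathsf h^2)=\frac14\sum_i\Big[\frac{\mu_i^2}{1+r_i}+\log\Big(1+\frac{(r_i-1)^2}{4r_i}\Big)\Big],$$
$$\eta^2=\frac12\sum_i\Big[\mu_i^2\Big(1+\frac1{r_i}\Big)+\frac{(r_i-1)^2}{r_i}\Big].$$
If $\mathsf h^2\le1/2$, every $r_i$ lies in a fixed compact subset of $(0,\infty)$. Termwise comparison then gives $\eta^2\le C\mathsf h^2$ with a numerical constant. This is a local version of Lemma C.2 of Xu and Zhang (2026).

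Put
$$r^2=\frac{c\,\epsilon^2}{\min\{p,1+\epsilon/\beta\}}.$$
Then $r\le\sqrt c\,\epsilon$ and $\min\{r\sqrt p,\ r^2/\beta\}\le\sqrt c\,\epsilon$. For small $c$, Lemma 5.3 therefore shows that, within $\Theta_\beta$,
$$\mathsf h(\mathsf S_\theta,\mathsf S_{\theta'})\le5r\quad\Longrightarrow\quad\|A-A'\|_{\max}<\epsilon.\tag{14}$$

**A finite cover.** Total effects have magnitude at most $(1+A_{\max})^p$, so all second moments are at most $e^{Cp}$ under every action. Suppose two models have the same DAG and their parameters differ entrywise by at most $\xi$. The chain rule over nodes bounds their sweep divergence by $e^{Cp}\xi^2$.

Since $\mathsf h^2\le\operatorname{KL}$, a grid of mesh $e^{-Cp}r$ on each of the at most $2^{p^2}$ DAGs gives an $r$-cover with centers in $\Theta_\beta$. Its size $\mathcal M$ satisfies
$$\log\mathcal M\le Cp^2\big(p+\log(1/\epsilon)\big).$$

**The estimator.** We use the following theorem of Le Cam (1973) and Birgé (1984). If two laws have Hellinger distance $s$, there is a test on $n$ independent observations whose two error probabilities are at most $e^{-ns^2/4}$, uniformly over the Hellinger balls of radius $s/4$ around them.

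Collect $n=\lceil(L+\log\mathcal M)/(4r^2)\rceil$ sweeps. Test every pair of centers at distance greater than $4r$. Return the weights of a center that loses no test, or of an arbitrary center if there is none.

Fix a center within distance $r$ of the true law. It wins all its tests with probability at least $1-\mathcal Me^{-4nr^2}\ge1-\delta$. On that event, the returned center is within $4r$ of it, and hence within $5r$ of the true law. By (14), the returned weights are $\epsilon$-accurate. The learner uses $2pn$ samples, which is the stated bound. Theorem 3.3 supplies the matching lower bound. ∎
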